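# Independent Subspace Analysis with Nondegenerate Kurtosis Has the Asymptotic Time Exponent of Sparse Noisy Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the running time of Independent Subspace Analysis (ISA) with $D$ channels and hidden components of dimension at most $d$. Szabó, Póczos and Lőrincz reduced ISA, under an entropy condition, to Independent Component Analysis (ICA) and a permutation search, which they carried out heuristically. We show that the whole task is computationally equivalent to learning $(d-1)$-sparse parities with noise: in the two problems the optimal exponent of $D$ grows with $d$ at the same rate. We assume whitened data and irreducible components with bounded eighth moments and nondegenerate fourth cumulants. The running time may depend polynomially on the margin in these assumptions. Parity reduces already to identically distributed components that satisfy the entropy condition, with ICA solved in advance. The opposite reduction solves ISA in time $D^{0.8d+O(1)}$. In contrast, any search guided only by the entropies of sets of at most $d$ coordinates, such as the cross-entropy method, needs $\Omega(D^d)$ entropy values in the worst case.

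## 1. The ISA Model

### 1.1 Equations

We observe i.i.d. copies of

$$\mathbf z=\mathbf A\mathbf s\in\mathbb R^D,\qquad \mathbf s=[\mathbf s^1;\ldots;\mathbf s^M]. \tag{1}$$

The *components* $\mathbf s^m\in\mathbb R^{d_m}$ are independent, and $d_m\le d$. The matrix $\mathbf A$, the number $M$ and the dimensions $d_m$ are unknown. Let $E_m$ be the span of the columns of $\mathbf A$ that multiply $\mathbf s^m$. Model (1) goes back to [2]. The innovations of Independent Process Analysis also obey it [1].

### 1.2 Assumptions

As in [1], $\mathbf s$ is centered and white, and $\mathbf A$ is orthogonal. For a known *margin* $\gamma\in(0,1/4]$, every component $\mathbf u=\mathbf s^m$ satisfies the following.

- **(A1) Moments.** $E\langle\mathbf w,\mathbf u\rangle^8\le1/\gamma$ for all unit vectors $\mathbf w$.
- **(A2) Nondegenerate kurtosis.** The fourth cumulant tensor $\mathcal K^m$ of $\mathbf u$ has $\|\mathcal K^m(\mathbf w,\cdot,\cdot,\cdot)\|_F\ge\gamma$ for all unit vectors $\mathbf w$.
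- **(A3) Irreducibility.** Let $\varphi$ be the characteristic function of $\mathbf u$, and let $\boldsymbol\xi$ be standard Gaussian. For every orthogonal projector $\Pi\ne0,\mathbf I$,

$$E|\Delta_\Pi(\boldsymbol\xi)|^2\ge\gamma,\qquad \Delta_\Pi(\boldsymbol\xi):=\varphi(\boldsymbol\xi)-\varphi(\Pi\boldsymbol\xi)\,\varphi(\boldsymbol\xi-\Pi\boldsymbol\xi). \tag{2}$$

For $d=1$, (A2) is the usual kurtosis assumption of ICA. The expectation in (2) is the Hilbert–Schmidt independence criterion with Gaussian kernels [3]. By compactness, every component that does not split into independent parts satisfies (A3) for some $\gamma>0$. No density is required. The subspaces $E_m$ are unique up to order [4].

### 1.3 The Three Tasks

For $0<b\le1$, let $U(d,b)$ be the law on $[-\sqrt3,\sqrt3]^d$ with density proportional to

$$1+b\prod_{i=1}^d\operatorname{sgn}(u_i). \tag{3}$$

Any $d-1$ of its coordinates are independent and uniform. It is a noisy, continuous relative of the *all-k-independent* database of [1, 5]. Write $\chi_S(\mathbf x):=\prod_{i\in S}x_i$.

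- $\mathrm{ISA}_d$: under (A1)–(A3), find the projectors onto $E_1,\ldots,E_M$, in any order, within $\gamma$ in operator norm.
- $\mathrm{PERM}_d$, for $d\ge5$: the special case in which $\mathbf A$ is a permutation matrix and all components have the same law $U(d,b)$. Here $b\le b_d$, with $b_d$ from Lemma 5. Only the grouping of the coordinates remains to be found.
- $\mathrm{PAR}_k$ (*sparse noisy parity*): find a set $S$ with $1\le|S|\le k$ from examples $(\mathbf x,\zeta\chi_S(\mathbf x))$. Here $\mathbf x$ is uniform on $\{\pm1\}^n$, and $\zeta$ is an independent sign whose mean is at least a known $\beta>0$.

Algorithms are randomized, use unit-cost real arithmetic and elementary functions, and must succeed with probability $2/3$. Multiplicative constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $d$ and the other fixed parameters, but not on $D,n,\gamma,\beta$. Constants hidden in exponents are absolute.

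## 2. The ISA Equivalence Theorem

The Separation Theorem of [1] concerns components that satisfy

$$H\Big(\sum_i w_iu_i\Big)\ge\sum_iw_i^2H(u_i)\quad\text{whenever }\sum_i w_i^2=1, \tag{4}$$

where $H$ is differential entropy. If the ICA solution is unique, the theorem reduces ISA to ICA and a search over permutations. It leaves the cost of that search open. Our main result relates this cost, and the cost of ISA without (4), to that of noisy parity.

**Theorem 1 (Equivalence theorem for ISA).** *Let $\alpha\ge0$, $c\ge1$ and $0<\varepsilon\le1$.*

*(i) Let $d\ge2$. If $\mathrm{PAR}_{d-1}$ is solvable in time $O(n^\alpha\beta^{-c})$, then $\mathrm{ISA}_d$ is solvable in time*

$$O\big(D^{(1+\varepsilon)\alpha}(D/\gamma)^{c'}\big),$$

*where $c'$ depends only on $c$ and $\varepsilon$.*

*(ii) Let $d\ge5$. The components in $\mathrm{PERM}_d$ satisfy (4). If $\mathrm{PERM}_d$ is solvable in time $O(D^\alpha\gamma^{-c})$, then $\mathrm{PAR}_{d-1}$ is solvable in time $O(n^\alpha(n/\beta)^{c'})$, where $c'$ depends only on $c$.*

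Say that ISA has *rate* $a\ge 0$ if there is a constant $c$ such that every $\mathrm{ISA}_d$ is solvable in time $O(D^{ad}(D/\gamma)^c)$. Define the rates of PERM in the same way, and those of PAR with $n,k,\beta$ in place of $D,d,\gamma$.

**Corollary 1.**

*(a) The rates of ISA, PERM and PAR have the same infimum $\kappa$.*

*(b) If one of the three has rate $0$, that is, polynomial time with an exponent independent of $d$, then all three do.*

*(c) Under (A1)–(A3), ISA is solvable in time $O\big(D^{0.8d}(D/\gamma)^{O(1)}\big)$.*

The cross-entropy (CE) search of [1] uses the data only through a cost $J$, the sum of the entropies of the $M$ proposed groups. For large $d$, no search of this kind matches (c).

**Theorem 2 (Entropy-driven search).** *Fix $d\ge2$. Suppose that the components are identically distributed and have identical marginals, and that every $d-1$ coordinates of a component, but not all $d$, are independent. Let $\mathbf A$ be a permutation matrix. An algorithm that finds the grouping using only the exact entropies of sets of at most $d$ coordinates needs $\Omega(D^d)$ such values in the worst case. In particular, it needs $\Omega(D^{d-1})$ evaluations of $J$.*

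Relation to earlier work:

- ICA with nonzero kurtosis is solvable in polynomial time [6, 7]. An efficient algorithm for ISA is posed as an open problem in [7]. Under (A1)–(A3), Corollary 1(b) makes it equivalent to the same question for sparse noisy parity.
- Existing ISA methods read the blocks from moment tensors [8, 9], group coordinates by pairwise dependence [10], or search over permutations [1]. Moments of order below $d$ do not see the dependence in (3), and testing all $d$-sets costs order $D^d$.
- A single parity among independent coordinates is a familiar hard case of structure learning [11]. It gives one large component and many scalar ones. Part (ii) produces the equal dimensions assumed in [1].
- Feldman et al. [12] reduced several learning problems to noisy parity by isolating one Fourier coefficient, and we use their random mask. The mask alone does not suffice here, because a product of $M$ dependent blocks can have Fourier mass exponential in $M$. To our knowledge, no reduction from ISA to parity was known.

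The estimation steps behind part (i) are:

1. Find an orthonormal basis whose vectors almost lie in single subspaces $E_m$. Start with each coordinate as its own cluster.
2. Replace each cluster by one random sign.
3. Multiply independent sign vectors and mask the product, so that a single noisy parity remains.
4. Learn this parity, merge clusters that are confirmed to be dependent, and return to step 2.

## 3. Tools

For a signed measure $\nu$ on $\{\pm1\}^D$, put $\nu[S]:=\sum_{\mathbf x}\nu(\mathbf x)\chi_S(\mathbf x)$ and $\|\nu\|:=\sum_{\mathbf x}|\nu(\mathbf x)|$. Let $\mathsf u$ be the uniform law. Coordinatewise multiplication of independent vectors corresponds to convolution, and

$$(\nu*\nu')[S]=\nu[S]\,\nu'[S],\qquad \|\nu*\nu'\|\le\|\nu\|\,\|\nu'\|,\qquad \max_S|\nu[S]|\le\|\nu\|\le\sum_S|\nu[S]|. \tag{5}$$

The total variation distance of two laws is half the norm of their difference.

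### 3.1 A Separating Basis

We diagonalize a random cumulant matrix, following the idea of [15, 16, 7]. Only the gaps between eigenvalues of different components matter.

**Lemma 1.** *Assume (A1) and (A2), and let $0<\eta<1$. In time $(D/(\gamma\eta))^{O(1)}$ one can compute an orthogonal matrix $\hat{\mathbf W}$ with the following property. With probability at least $0.95$, there is an orthogonal $\mathbf W$ such that $\|\hat{\mathbf W}-\mathbf W\|\le\eta$ and every row of $\mathbf W$ lies in some $E_m$.*

*Proof.* The fourth cumulant tensor $\mathcal K$ of $\mathbf z$ is the direct sum of the tensors $\mathcal K^m$, placed on the spaces $E_m$. Draw $N=1000D^2$ standard Gaussian vectors $\mathbf g_j$, and define a symmetric matrix $\mathbf Q$ by

$$\mathbf w^T\mathbf Q\mathbf w=\frac1N\sum_j\|\mathcal K(\mathbf w,\mathbf g_j,\cdot,\cdot)\|_F^2 .$$

Then $\mathbf Q$ is a direct sum of operators $\mathbf Q^m$ on the $E_m$.

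Put $\Sigma=N^{-1}\sum_j\mathbf g_j\mathbf g_j^T$. Since $E\|\Sigma-\mathbf I\|_F^2=D(D+1)/N$, we have $\|\Sigma-\mathbf I\|\le1/2$ with probability at least $0.99$. In that case (A2) gives $\mathbf Q\succeq(\gamma^2/2)\mathbf I$.

Let $\rho_m$ be the sum of the squared lengths of the projections of the $\mathbf g_j$ on $E_m$. Each $\rho_m$ is chi-square with at most $DN$ degrees of freedom. It is independent of $\mathbf Q^m/\rho_m$ and of the other blocks. By Stirling's formula, $\log\rho_m$ has density at most $\sqrt{DN}$.

Put $\tau=(100D^2\sqrt{DN})^{-1}$. By a union bound, with probability at least $0.99$ the logarithms of any two eigenvalues from different blocks differ by at least $\tau$. On both events, these eigenvalues differ by at least $\Gamma:=\tau\gamma^2/2$.

By (A1) and Minkowski's inequality, $Ez_i^8\le D^4/\gamma$. So for any $\eta'>0$, Chebyshev's inequality shows that $(D/(\gamma\eta'))^{O(1)}$ observations estimate $\mathbf Q$ within $\eta'/2$, with probability $0.99$. Approximate diagonalization of the estimate gives an orthogonal $\hat{\mathbf W}$, with rows $\hat{\mathbf w}_i$, and numbers $\lambda_i$ such that $|(\mathbf Q-\lambda_i)\hat{\mathbf w}_i|\le\eta'$.

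The eigenvalues of $\mathbf Q$ at distance less than $\Gamma/2$ from $\lambda_i$ belong to a single block $m(i)$. Hence $\hat{\mathbf w}_i$ is within $2\eta'/\Gamma$ of $E_{m(i)}$. Project each row on its subspace, and call the resulting matrix $\mathbf W'$. For $\eta'=\eta\Gamma/(4\sqrt D)$ we get $\|\mathbf W'-\hat{\mathbf W}\|\le\eta/2$.

Rows of $\mathbf W'$ with different $m(i)$ are orthogonal. Therefore row $i$ of the orthogonal matrix $\mathbf W=(\mathbf W'\mathbf W'^T)^{-1/2}\mathbf W'$ still lies in $E_{m(i)}$. The singular values of $\mathbf W'$ are within $\eta/2$ of $1$, so $\|\mathbf W-\mathbf W'\|\le\eta/2$. ∎

The coordinates of $\mathbf y=\mathbf W\mathbf z$ fall into $M$ independent *true groups*. Group $m$ is an orthogonal transform of $\mathbf s^m$, so it satisfies (A3).

### 3.2 From Clusters to Signs

Let $I_1,\ldots,I_q$ partition the coordinates into *clusters*, each inside a true group. Draw a standard Gaussian $\boldsymbol\xi\in\mathbb R^D$ and fair bits $\sigma_i\in\{0,1\}$, and keep them fixed. Put

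$$\phi_i(\mathbf y)=\tfrac12\cos\big(\langle\boldsymbol\xi_{I_i},\mathbf y_{I_i}\rangle-\pi\sigma_i/2\big).$$

From independent observations $\mathbf y,\mathbf y^{(1)},\ldots,\mathbf y^{(q)}$, draw conditionally independent signs $v_i$ with means $\phi_i(\mathbf y)-\phi_i(\mathbf y^{(i)})$. Append fair signs to reach length $D$. Let $\mu$ be the law of $\mathbf v$. Let $\tilde\mu$ be its law when $\hat{\mathbf W}\mathbf z$ is used in place of $\mathbf y$. The algorithm can sample from $\tilde\mu$.

**Lemma 2.**

*(a) Under $\mu$ every sign is fair, the families of signs from different true groups are independent, and $|\mu[S]|\le1/4$ for $S\neq\emptyset$.*

*(b) $\|\tilde\mu-\mu\|\le\eta\|\boldsymbol\xi\|_1$.*

*(c) Suppose that some true group contains at least two clusters. With probability at least $2^{-d}\gamma/16$ over $(\boldsymbol\xi,\sigma)$, we have $\|\boldsymbol\xi\|_1\le16D/\gamma$ and*

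$$\max_{S\ne\emptyset}|\mu[S]|\ge\theta_0:=8^{-d}\gamma/2 .$$

*Proof.* (a) Given $\mathbf y$, the $v_i$ are independent with means $\bar\phi_i:=\phi_i(\mathbf y)-E\phi_i$. Hence $\mu[S]=E\prod_{i\in S}\bar\phi_i$ for sets $S$ of clusters. Now use $E\bar\phi_i=0$, $|\bar\phi_i|\le1$, $E\bar\phi_i^2\le1/4$ and the Cauchy–Schwarz inequality.

(b) Since $\mathbf z$ is white, replacing $\mathbf W$ by $\hat{\mathbf W}$ changes $\phi_i$ by at most $\eta|\boldsymbol\xi_{I_i}|/2$ in $L^1$. So the two versions of $v_i$ can be coupled to differ with probability at most $\eta|\boldsymbol\xi_{I_i}|/2$. Sum over $i$.

(c) Let the group consist of $I_1,\ldots,I_h$, where $2\le h\le d$. Put $e_j=\exp(\mathrm i\langle\boldsymbol\xi_{I_j},\mathbf y_{I_j}\rangle)$ and $\bar e_j=e_j-Ee_j$. For the split between $I_1$ and the rest of the group, the function in (2) is

$$\Delta=E\Big[\bar e_1\prod_{j=2}^he_j\Big]=\sum_{\emptyset\ne R\subseteq\{2,\ldots,h\}}\ E\Big[\bar e_1\prod_{j\in R}\bar e_j\Big]\prod_{j\in\{2,\ldots,h\}\setminus R}Ee_j .$$

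Since $|\Delta|\le2$, (A3) gives $|\Delta|\ge\gamma/2$ with probability at least $\gamma/8$. By Markov's inequality, $\|\boldsymbol\xi\|_1>16D/\gamma$ has probability at most $\gamma/16$.

The real and imaginary parts of $\bar e_j$ are twice the two versions of $\bar\phi_j$. Expanding them writes $\Delta$ as a sum of at most $4^d$ terms. Each is a value $\mu[S]$, for some choice of $\sigma_1,\ldots,\sigma_h$, times a factor of modulus at most $2^d$. One of these values has modulus at least $8^{-d}|\Delta|$. The required bits are drawn with probability at least $2^{-d}$. ∎

### 3.3 Isolating One Parity

Multiplying samples raises Fourier coefficients to a power, as in [17, 13]. We use this twice. The first power suppresses sets that meet many groups. The second suppresses the error of the estimated basis, which would otherwise require squaring the running time. A mask as in [12] then removes all but one of the remaining coefficients.

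Put $K=2^dD$. Fix an integer $r\ge8$ and a number $0<\delta\le\theta_0K^{-2}$, and put $L=\lceil\log_2(1/\delta)\rceil$. Choose $h$ with $2K^r\le2^h<4K^r$.

Draw $\ell$ uniformly from $\{1,\ldots,L\}$, and draw a uniform matrix $\mathbf R\in\mathbb F_2^{h\times D}$. Keep both fixed. A *masked sample* is the product of $\ell r$ independent samples from $\tilde\mu$ and the sign vector $(-1)^{\mathbf R^T\mathbf a}$, with a fresh uniform $\mathbf a\in\mathbb F_2^h$.

**Lemma 3.** *Let $\mu$ be as in Lemma 2(a), and let $S^*$ maximize $|\mu[S]|$ over nonempty sets. Suppose that $|\mu[S^*]|\ge\theta_0$ and $\|\tilde\mu-\mu\|\le\delta^{r/2}/L$. Then $2\le|S^*|\le d$. With probability at least $1/(8LK^r)$ over $(\ell,\mathbf R)$, a masked sample is within total variation distance $2^r\delta^{r^2/2}$ of a law*

$$(1+b^*\chi_{S^*})\,\mathsf u,\qquad |b^*|\ge\delta^{2r}.$$

*Proof.* The coefficient $\mu[S]$ is the product of the coefficients of the traces of $S$ on the true groups. Each nonempty trace contributes a factor of modulus at most $1/4$. So $S^*$ lies in one group, and it is not a singleton. At most $K$ nonempty sets lie inside a group.

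Put $\theta=|\mu[S^*]|$. With probability $1/L$, the exponent $\ell$ is the least integer with $\theta^\ell\le\delta$. Assume this. Then $\theta^\ell\ge\delta\theta_0\ge2\delta^2$.

Let $\mathcal F$ be the family of nonempty sets that have $\mu[S]\neq 0$ and meet at most $r$ groups. Then $|\mathcal F|\le K^r$. Let $\psi$ be the signed measure with the coefficients of $\mu^{*\ell}$ on $\mathcal F$, and zero elsewhere. Since $K\delta\le\delta^{1/2}\le1/2$, (5) gives

$$\|\mu^{*\ell}-\mathsf u-\psi\|\le\sum_{j>r}(K\delta)^j\le\delta^{r/2}.$$

Also $\|\tilde\mu^{*\ell}-\mu^{*\ell}\|\le\ell\|\tilde\mu-\mu\|\le\delta^{r/2}$. Hence

$$\tilde\mu^{*\ell}=\mathsf u+\psi+\nu,\qquad \nu[\emptyset]=0,\qquad\|\nu\|\le2\delta^{r/2}\le\delta^2 .$$

Put $\lambda=\tilde\mu^{*\ell r}$ and $b^*=\lambda[S^*]$. Then $|b^*|\ge(2\delta^2-\delta^2)^r=\delta^{2r}$. Outside $\mathcal F\cup\{\emptyset\}$, the measures $\lambda$ and $\nu^{*r}$ have the same coefficients.

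The mask convolves $\lambda$ with a law $\omega$ for which $\omega[S]=1$ if $\mathbf R\mathbf 1_S=0$, and $\omega[S]=0$ otherwise. For distinct nonempty sets, the vectors $\mathbf R\mathbf 1_S$ are uniform and pairwise independent. So $S^*$ is the only member of $\mathcal F$ with $\omega[S]=1$ with probability at least

$$2^{-h}(1-K^r2^{-h})\ge1/(8K^r).$$

On this event, comparing coefficients gives

$$\lambda*\omega-(1+b^*\chi_{S^*})\mathsf u=\nu^{*r}*\omega-\nu[S^*]^r\chi_{S^*}\mathsf u .$$

The right side has norm at most $2\|\nu\|^r\le2\cdot2^r\delta^{r^2/2}$. ∎

### 3.4 Parity by Matrix Multiplication

The next bound is due to Valiant [13]; see also [14]. We include a proof in the form we need. It uses the fact that $N\times N$ matrices can be multiplied in $O(N^{2.38})$ operations [18].

**Lemma 4.** *$\mathrm{PAR}_k$ is solvable in time $O(n^{2.38k/3+2}\beta^{-2})$.*

*Proof.* Guess $|S|$ and color the variables at random with $|S|$ colors. With probability bounded below in terms of $k$, the set $S$ receives each color once. Split the colors into three classes of size at most $h=\lceil k/3\rceil$.

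Let $A$ and $B$ range over the sets with one variable of each color of the first and second class, respectively. Put

$$p(\mathbf x)=\prod_{a\text{ in the third class}}\ \sum_{i\text{ of color }a}x_i .$$

The product of the label with $p\chi_A\chi_B$ has second moment at most $n^h$. Its mean is at least $\beta$ if $A\cup B\subseteq S$, and is $0$ otherwise. An average over $T=\lceil100n^h\beta^{-2}\rceil$ examples is within $\beta/3$ of this mean with probability $0.9$.

All these averages are entries of the product of an $n^h\times T$ matrix and a $T\times n^h$ matrix. This product costs $O(n^{2.38h}\beta^{-2})$. Medians over $O(\log n)$ repetitions identify $A$ and $B$, and exhaustive search finds the rest of $S$. Check the candidate on fresh examples, and repeat the guess $O(1)$ times. ∎

## 4. The Reductions

### 4.1 From ISA to Parity

*Proof of Theorem 1(i).* Let the parity solver with $n=D$ run in time $g\beta^{-c}$, where $g$ is a constant multiple of $D^\alpha$ and $g\ge1$. For an integer $r\ge8c$, to be fixed below, put

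$$\delta=\theta_0K^{-2}g^{-4/r^2},\qquad \beta=\delta^{2r},\qquad t=g\beta^{-c},\qquad \eta=\frac{\gamma\,\delta^{r/2}}{16DL}.$$

Since $2rc\le r^2/4$ and $K\geq4$,

$$t\cdot2^r\delta^{r^2/2}\le2^rg\,\delta^{r^2/4}\le2^rK^{-r^2/2}\le1/6. \tag{6}$$

Apply Lemma 1 with accuracy $\eta$, and assume that it succeeds. Start from singleton clusters and repeat the following *trial*.

1. Draw $\boldsymbol\xi,\sigma,\ell,\mathbf R$. End the trial if $\|\boldsymbol\xi\|_1>16D/\gamma$. Otherwise Lemma 2(b) gives $\|\tilde\mu-\mu\|\le\delta^{r/2}/L\le\theta_0/16$.
2. Draw an index $i$ and a sign. Turn each masked sample into an example: the label is its $i$-th coordinate times the sign, and that coordinate is then replaced by a fresh fair sign.
3. Run the solver with parameter $\beta$ for at most $t$ steps. End the trial unless it returns a set of size at most $d-1$. Add $i$ to this set and call the result $S$.
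4. For every nonempty $S'\subseteq S$, estimate $\tilde\mu[S']$ within $\theta_0/16$. Take the set $S'$ whose estimate has the largest modulus. If that modulus is at least $3\theta_0/4$, merge the clusters in $S'$.

By Hoeffding's inequality, $O(\theta_0^{-2})$ samples, times the logarithm of the number of trials, make all estimates accurate with probability $0.99$. Assume this. Each estimate is then within $\theta_0/8$ of $\mu[S']$.

*Every merge is correct.* The selected set has $|\mu[S']|\ge5\theta_0/8$. So it has at least two elements and contains no appended sign. Suppose that it meets two true groups. By Lemma 2(a), its trace on one group then has a coefficient at least four times as large in modulus. The trace would have had the larger estimate, a contradiction.

*Merges are frequent.* Suppose that the clusters are not yet the true groups, and that the events of Lemmas 2(c) and 3 occur. With probability at least $1/(2D)$, the index $i$ lies in $S^*$ and the chosen sign is that of $b^*$.

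Exact samples from $(1+b^*\chi_{S^*})\mathsf u$ would then give a valid instance of $\mathrm{PAR}_{d-1}$ with secret $S^*\setminus\{i\}$. The solver reads at most $t$ examples. By (6), it returns this secret with probability at least $2/3-1/6$. In that case the largest estimate in step 4 is at least $7\theta_0/8$, and a merge occurs. So a trial merges with probability at least

$$p:=\frac{2^{-d}\gamma}{16}\cdot\frac1{8LK^r}\cdot\frac1{2D}\cdot\frac12 .$$

Fewer than $D$ merges are needed. By Markov's inequality, $\lceil20D/p\rceil$ trials suffice with probability $0.95$. For each final cluster, output the projector onto the span of its rows of $\hat{\mathbf W}$. The error is at most $2\eta\le\gamma$.

*Running time.* We have $L=O(\log(D/\gamma))$ and

$$t=g^{1+8c/r}(K^2/\theta_0)^{2rc},\qquad 1/\eta=O\big(g^{2/r}(D/\gamma)^{O(r)}\big).$$

A masked sample needs at most $Lr(D+1)$ observations. The total time, including Lemma 1, is therefore $O\big(g^{1+O(c/r)}(D/\gamma)^{O(cr)}\big)$. Take $r$ to be a large constant multiple of $c/\varepsilon$. ∎

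### 4.2 The Parity Source

Below, $c_d$ and $C_d$ denote positive constants that depend only on $d$. Their values may change from line to line.

**Lemma 5.** *For $d\ge5$ there is $b_d\in(0,1/2]$ such that, for $0<b\le b_d$, the law $U(d,b)$ is white, satisfies (A1)–(A3) with $\gamma=c_db^8$, and satisfies (4).*

*Proof.* Any four coordinates are independent and uniform. So the law is white and its fourth cumulant tensor is $-\frac65\sum_i\mathbf e_i^{\otimes4}$. This gives (A2), and boundedness gives (A1).

*Condition (A3).* Write $\|\Delta_\Pi\|_G$ for the Gaussian $L^2$ norm. Let $\Pi_0$ be the coordinate projector obtained by rounding the diagonal of $\Pi$, and put $x=\|\Pi-\Pi_0\|_F$. Then

$$x^2=\sum_i\min(\Pi_{ii},1-\Pi_{ii})\le2\sum_i\Pi_{ii}(1-\Pi_{ii}).$$

Apply to $\Delta_\Pi$ the Laplacians of the range and of the kernel of $\Pi$. The value at the origin is

$$\operatorname{Cov}\big(|\Pi\mathbf u|^2,|\mathbf u-\Pi\mathbf u|^2\big)=-\tfrac65\sum_i\Pi_{ii}(1-\Pi_{ii}).$$

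On the unit ball, Sobolev embedding and interpolation [19] give

$$\|f\|_{C^4}\le C_d\|f\|_{H^{d+4}}\le C_d\|f\|_{L^2}^{1/2}\|f\|_{H^{2d+8}}^{1/2}.$$

Since $\mathbf u$ is bounded, $\|\Delta_\Pi\|_{H^{2d+8}}\le C_d$. It follows that $\|\Delta_\Pi\|_G\ge c_dx^4$.

If $x<1$, then $\Pi_0$ has the same rank as $\Pi$, so $\Pi_0\ne0,\mathbf I$. Then (3) gives

$$\Delta_{\Pi_0}(\boldsymbol\xi)=b\prod_iE\big[\operatorname{sgn}(u_i)e^{\mathrm i\xi_iu_i}\big],$$

whose norm is $c_db$. Since $\varphi$ is 1-Lipschitz, $\|\Delta_\Pi\|_G\ge c_db-2x$. Use this bound when $x$ is below a small multiple of $b$, and the previous bound otherwise. In both cases $\|\Delta_\Pi\|_G\ge c_db^4$.

*Condition (4).* Rescale to $[-1,1]^d$. We must show that $H(\langle\mathbf w,\mathbf u\rangle)\ge\log2$ for unit $\mathbf w$.

The density of $\langle\mathbf w,\mathbf u\rangle$ has the form $f=f_0+bf_1$. Here $f_0$ is the density for independent coordinates, and $|f_1|\le f_0\le C_d$. Hence

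$$|f\log f-f_0\log f_0|\le C_db, \tag{15a}$$

and the left side vanishes where $f_1=0$.

First let $\langle\mathbf w,\mathbf u\rangle=w_1(u_1+Z)$, where $Z=\sum_{i\ge2}a_iu_i$ and $0<\rho:=\sum_i|a_i|\le1/(4d)$. Now let $f,f_0,f_1$ refer to $u_1+Z$. The product of the signs of $u_2,\ldots,u_d$ has mean zero. So $f_1$ vanishes except within $\rho$ of $0$ and $\pm1$, and the pointwise bound gives $H(f)\ge H(f_0)-C_db\rho$.

Let $a=\max_i|a_i|\ge\rho/d$. Adding independent terms does not decrease entropy. So $H(f_0)$ is at least the entropy $\log2+a/2$ of the trapezoidal density of $u_1+au_2$. Also $\log|w_1|\ge-\rho^2/2$. For small $b$ we obtain

$$H(\langle\mathbf w,\mathbf u\rangle)\ge\log2+\frac{\rho}{2d}-C_db\rho-\frac{\rho^2}2\ge\log2 .$$

By symmetry, this covers fixed neighborhoods of all vectors $\pm\mathbf e_i$. At these vectors themselves equality holds.

Outside these neighborhoods $H(f_0)>\log2$, because the entropy power inequality is strict for non-Gaussian summands [20]. The densities $f_0$ are uniformly bounded, have uniformly bounded supports, and depend continuously on $\mathbf w$ in $L^1$. By compactness, $H(f_0)\ge\log2+c_d$ there. The pointwise bound gives $H(f)\ge H(f_0)-C_db$, which suffices for small $b$. ∎

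### 4.3 From Parity to ISA

A parity instance hides one block, whereas $\mathrm{PERM}_d$ requires every coordinate to lie in a hidden block. We tile the coordinates with cyclic shifts of the unknown block. We then realize the product law of the shifts as a mixture of single parities.

*Proof of Theorem 1(ii).* Condition (4) holds by Lemma 5. Number the variables of the parity instance $0,\ldots,n-1$, and let $\beta^*\ge\beta$ be the unknown mean of $\zeta$.

*One block.* Guess $k=|S|$ and color the variables at random with $1,\ldots,k$. With probability at least $c_d$, the guess is right and $S$ receives each color once. Assume this. Let $s_a$ be the element of $S$ with color $a$, and put $s_a=0$ for $k<a\le d$.

Turn an example into a $d\times n$ array $\mathbf X$ as follows. Place $x_i$ in column $i$, in the row of its color. Fill the other cells with fresh fair signs, except for cell $(d,0)$. That cell receives the label times $\prod_{k<a<d}X_{a,0}$.

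Relative to the uniform law, $\mathbf X$ has density $1+\beta^*\prod_aX_{a,s_a}$. A cellwise product of $j$ independent arrays has the same density with $(\beta^*)^j$ in place of $\beta^*$.

*Shifted blocks.* For an integer $L$ to be chosen, put $M=nL$ and $D=dM$. The unknown sets

$$B_j=\{(a,s_a+j):1\le a\le d\},\qquad j\in\mathbb Z_M,$$

partition $\{1,\ldots,d\}\times\mathbb Z_M$. For $\Lambda\subseteq\mathbb Z_M$ with $1\le|\Lambda|\le L$, consider the homomorphism from $d\times M$ sign arrays to $d\times n$ sign arrays given by

$$(T_\Lambda\mathbf Y)_{a,i}=\prod_{j\in\Lambda}Y_{a,i+j},\qquad 0\le i<n .$$

This map is onto. Indeed, some $j_0\in\Lambda$ is followed cyclically by $n-1$ non-members. The entry $Y_{a,j_0+i}$ therefore occurs in equation $(a,i)$, and in no equation $(a,i')$ with $i'<i$. The system is triangular.

Let $\mathbf X$ be a product of $|\Lambda|$ independent arrays. Using linear algebra over $\mathbb F_2$, draw $\mathbf Y$ uniformly from $T_\Lambda^{-1}(\mathbf X)$. All fibers have the same size, so $\mathbf Y$ has density

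$$1+(\beta^*)^{|\Lambda|}\prod_{j\in\Lambda}\chi_{B_j}(\mathbf Y). \tag{7}$$

*The mixture.* Put $\tau=b_d/M$. The total weight $\sum_{\Lambda\ne\emptyset}\tau^{|\Lambda|}$ is at most $e^{1/2}-1<1$. So we can select each nonempty $\Lambda$ with probability $\tau^{|\Lambda|}$, by drawing its size first. With the remaining probability we output a uniform array. If (7) could be sampled for every $\Lambda$, the output would have density

$$1+\sum_{\Lambda\ne\emptyset}(\tau\beta^*)^{|\Lambda|}\prod_{j\in\Lambda}\chi_{B_j}=\prod_{j\in\mathbb Z_M}\big(1+\tau\beta^*\chi_{B_j}\big). \tag{8}$$

When $|\Lambda|>L$, we output a uniform array instead. This happens with probability at most $\sum_{j>L}(M\tau)^j\le2^{-L}$. The procedure uses neither $S$ nor $\beta^*$.

Multiply the cells by independent uniform variables on $[0,\sqrt3]$. By (8), the result is within total variation distance $2^{-L}$ of $M$ independent components with law $U(d,\tau\beta^*)$, placed on the sets $B_j$. By Lemma 5, this is an instance of $\mathrm{PERM}_d$ with margin $\gamma=c_d(\tau\beta)^8$.

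*Recovering the parity.* The solver's running time $t=O(D^\alpha\gamma^{-c})$ is polynomial in $nL/\beta$. So there is a choice $L=O(\log(2n/\beta))$ with $t2^{-L}\le1/6$. The solver then succeeds on the simulated data with probability at least $1/2$.

Rounding the diagonals of its projectors gives the blocks. The block that contains $(d,0)$ is $B_0$, and it reveals $S$. Check the candidate on fresh examples and repeat $O(1)$ times. Every fixed power of $L$ is $O(n/\beta)$, so the total time is $O\big(n^\alpha(n/\beta)^{8c+O(1)}\big)$. ∎

*Proof of Corollary 1.* By Theorem 1(i), rate $a$ for PAR gives rate $(1+\varepsilon)a$ for ISA, for every $\varepsilon\in(0,1]$. Every rate of ISA is a rate of PERM. By Theorem 1(ii) with $d=\max(k+1,5)$, every rate of PERM is a rate of PAR. This proves (a) and (b). Part (c) follows from Lemma 4, since $2.38/3<0.8$. ∎

### 4.4 Searches Guided by Entropy

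*Proof of Theorem 2.* The entropy of a set of at most $d$ coordinates reveals only whether that set is a block. Draw the partition uniformly at random. It suffices to consider deterministic algorithms that query distinct $d$-sets. Let the algorithm finish by querying the blocks of its answer, and let $Q$ bound the total number of queries.

Put $N=\binom{\lceil M/2\rceil-1}{d-1}$. Call a coordinate *busy* once it lies in more than $N/(2d)$ queried sets. At most $2d^2Q/N$ coordinates ever become busy. Hence at most that many blocks contain a busy coordinate.

Suppose that fewer than $M/2$ blocks have been found, and that the next query $X$ has no busy coordinate. Consider a partition that agrees with all answers so far and has $X$ as a block. Choose $d-1$ other blocks that have not been found; there are at least $N$ choices. Write these blocks and $X$, each in increasing order, as the rows of a square array. Replace the rows by the columns.

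Each column contains one element of $X$ and determines the choice. So at most $d\cdot N/(2d)$ choices create a column that has already been queried. Each of the remaining choices, at least $N/2$ in number, gives a partition that agrees with all answers.

Conversely, the new partition and $X$ determine the $d$ columns. So the new partition arises in at most $(d!)^d$ ways. By double counting, $X$ is a block with conditional probability at most $2(d!)^d/N$.

The number of blocks found, capped at $\lceil M/2\rceil$, therefore has expectation at most $(2d^2+2(d!)^d)Q/N$. Success with probability $2/3$ makes this expectation at least $M/3$. Hence $Q=\Omega(MN)=\Omega(D^d)$, and removing the $M$ final queries does not affect this order. One evaluation of $J$ uses $M$ entropy values. ∎

### 4.5 Discussion

- Theorem 2 covers the all-$k$-independent database of [1]. On it, CE and greedy swaps cannot improve the order of exhaustive search. Exact entropies of *large* sets would allow a polynomial method [21]. By Theorem 1(ii), such a method could be carried out efficiently from samples only if sparse noisy parity is easy.
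- The number $\kappa$ lies in $[0,0.8)$, and its value is not determined here. The usual conjecture for sparse noisy parity says that $\kappa>0$. Under it, ISA needs time $D^{\Omega(d)}$ even when condition (4) holds and ICA comes for free.
- The equivalence concerns the growth of the exponent with $d$. The additive constants in the exponent are large, so Corollary 1(c) improves on exhaustive search only for large $d$.
- The instances built in Section 4.3 have a margin that is inverse polynomial in $D/\beta$, with an exponent independent of $d$. We do not prove the reduction for equal dimensions at constant margin. Sources that violate (A2) are also outside Theorem 1(i).
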